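\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Gam}{\operatorname{Gamma}}

\title{A Short Regret Analysis of Thompson Sampling\\ for Repeated Newsvendor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chen, Qin, Xu, Zhu and Zhang (2025): in the repeated newsvendor problem with censored Weibull demand, Thompson Sampling (TS) with a Gamma prior has frequentist regret $\tilde O(\sqrt T)$. The proof looks at the algorithm only in the periods when demand is uncensored. The whole regret can be charged to these periods, and at the $n$-th of them the posterior has an explicit law. What remains is to evaluate two Gamma moments and sum a harmonic series. No concentration inequality, high-probability event or uniform lower bound on the orders is needed. The resulting bound is also stronger: it is $O(\ln^2 T)$ for the horizon-dependent prior of Chen et al., and $O(\ln T)$ for a fixed prior whose shape exceeds an explicit constant.
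\end{abstract}

\section{Introduction}

In the repeated newsvendor problem, a retailer stocks a perishable product in each of $T$ periods and must learn the demand distribution from sales alone. Every period ends in one of two ways:
\begin{enumerate}
\item Uncensored: some stock is left over. The retailer pays for the surplus and sees the demand exactly.
\item Censored: the product sells out. The retailer pays for the shortage and sees only a lower bound on the demand.
\end{enumerate}
An order therefore determines both today's cost and tomorrow's information. A policy that underestimates demand orders little, and so collects little evidence of its mistake.

The main theorem of \citet[Theorem 1]{chen2025} says that TS escapes this trap. For Weibull demand with known shape $k$ and a given unknown parameter $\theta_\star$, overage cost $h$ and stock-out penalty $p$, it states that
\begin{equation}\label{eq:target}
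\Reg(T,\theta_\star)\le \tilde O\left(\max\{h,p\}\cdot\Big(-\ln\frac{h}{p+h}\Big)^{1/k}\cdot\frac1{\theta_\star^2}\cdot\sqrt T\right).
\end{equation}
Much of their argument goes into showing that uncensored periods arrive often enough. We show that no rate of arrival is needed if time is {\bf measured in uncensored periods}.

\subsection{Main Contributions}

We derive \eqref{eq:target} from an explicit logarithmic bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The proof is self-contained, covers every $k>0$, and rests on three observations.

\paragraph{An Exact Law for the Posterior}
At the $n$-th uncensored period, the shape of the posterior is deterministic and its rate is a shifted Gamma variable. This takes the place of confidence intervals.

\paragraph{A Small Selection Bias}
Knowing that a period was uncensored biases the parameter that TS sampled in it. The bias amounts to a bounded change in the shape of the posterior.

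\paragraph{Regret per Uncensored Observation}
The regret of an order, divided by the probability that it reveals the demand, is at most a simple function of the sampled parameter. This function grows only linearly as the sample tends to infinity and the order tends to zero. Small orders thus need not be ruled out: a first moment pays for them.

\subsection{Related Work}

\paragraph{Learning from Censored Demand}
The conjugate model comes from \citet{braden1991} and \citet{lariviere1999}. \citet{besbes2022} and \citet{chuang2023} compare myopic and Bayes-optimal ordering under censoring. Without a parametric model, \citet{huh2009} obtain $O(\sqrt T)$ regret by a gradient method, and \citet{besbes2013} show that logarithmic regret is the right order for suitably regular continuous demand. These results concern policies other than TS.

\paragraph{Regret Analysis of Thompson Sampling}
The closest work is \citet{chen2025}, from which we take the model, the algorithm and the plan of reducing regret to the error in the sampled parameter. They intersect four families of high-probability events, deduce a lower bound $L$ on all orders, and split the horizon at a burn-in time. We use none of their lemmas. Our route also avoids a difficulty in theirs: their $L^k$ is $O(1/T)$, so the factor $(1-e^{-\theta_\star L^k})^{-1}$ in their final estimate grows with the horizon. More recently, \citet{mukherjee2026} obtained $\tilde O(\sqrt T)$ regret for TS by a reduction to bandit convex optimization. Their bound is Bayesian and assumes bounded demand, so it does not give \eqref{eq:target}. We know of no other proof of \eqref{eq:target}.

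\paragraph{Sources of the Techniques}
Lemma~\ref{lem:law} is the classical law of the total time on test in exponential life testing \citep{epstein1953}, here under adaptive censoring. We reprove it with Wald's likelihood-ratio martingale. Indexing an analysis of TS by the number of relevant observations is familiar from \citet{agrawal2012}. Weighting an error by the probability of observing it is the idea behind the triggering-probability condition of \citet{wang2017} for combinatorial bandits. Our contribution is Lemmas~\ref{lem:moments} and~\ref{lem:charge}, which make these ideas work for the newsvendor.

\section{Model Setup and the Algorithm}

\subsection{Repeated Newsvendor Model}

Fix $k,h,p,\theta_\star>0$. The demands $D_1,D_2,\dots$ are i.i.d.\ with distribution function $F(x)=1-e^{-\theta_\star x^k}$. In period $t$ the retailer orders $y_t$ and then observes $Y_t=\min\{D_t,y_t\}$ and $\delta_t=\mathbf 1[D_t<y_t]$. The expected cost of an order $y$ is
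\[
g(y)=\E\big[h(y-D_1)^++p(D_1-y)^+\big].
\]
This function is convex, with $g'(y)=(h+p)F(y)-p$. Its minimizer is
\[
y_\star=(c/\theta_\star)^{1/k},\qquad\text{where } c=-\ln\frac{h}{p+h}.
\]

\begin{definition}
The frequentist regret is $\Reg(T,\theta_\star)=\sum_{t=1}^T\E[g(y_t)-g(y_\star)]$. Here and below, $\theta_\star$ is held fixed in all expectations.
\end{definition}

\subsection{Preliminaries}

We use two elementary facts.

\vspace{2mm}
\noindent\textbf{Gamma Moments.} If $G\sim\Gam(\alpha,\beta)$, with shape $\alpha$ and rate $\beta$, then
\begin{equation}\label{eq:gamma}
\E[G^r]=\beta^{-r}\,\Gamma(\alpha+r)/\Gamma(\alpha)\qquad\text{for } r>-\alpha .
\end{equation}

\noindent\textbf{Chebyshev's Association Inequality.} Let $f$ be positive and decreasing, and let $v$ be positive, bounded and increasing. If $\E[f(G)]<\infty$, then
\begin{equation}\label{eq:cheb}
\E[f(G)v(G)]\big/\E[v(G)]\le\E[f(G)].
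\end{equation}
To see this, expand $\E[(f(G)-f(G'))(v(G)-v(G'))]\le0$ for an independent copy $G'$.

\subsection{Algorithm: Thompson Sampling}

\begin{algorithm}[H]
\caption{TS for the repeated newsvendor \citep{chen2025}}
\label{alg:ts}
\KwIn{Prior parameters $\alpha_0,\beta_0>0$.}
\For{$t=1,2,\dots$}{
Draw $\theta_t\sim\Gam(\alpha_{t-1},\beta_{t-1})$ and order $y_t=(c/\theta_t)^{1/k}$\;
Observe $(Y_t,\delta_t)$, and set $\alpha_t=\alpha_{t-1}+\delta_t$ and $\beta_t=\beta_{t-1}+Y_t^k$\;
}
\end{algorithm}

\vspace{2mm}
\citet{chen2025} fix $\delta\in(0,1/6)$ and require
\begin{equation}\label{eq:prior}
\alpha_0\ge\max\Big\{\frac{\ln(T/\delta)}{\ln(e/2)},\,2\Big\}.
\end{equation}
For the analysis we let the algorithm continue after period $T$. Write $H_t=\sigma(\theta_i,Y_i,\delta_i:i\le t)$ and $w_t=\theta_t/\theta_\star$. Given $H_{t-1}$, the sample $\theta_t$ and the demand $D_t$ are independent, so
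\begin{equation}\label{eq:q}
\PP(\delta_t=1\mid H_{t-1},\theta_t)=F(y_t)=q(w_t),\qquad\text{where } q(w)=1-e^{-c/w}.
\end{equation}

\section{Frequentist Regret Analysis}

Put $m=\lceil 1/k\rceil$ and $b=\theta_\star\beta_0$.

\begin{theorem}\label{thm:main}
Let $\alpha_0\ge m+2$ and $\kappa=1+\frac{b+m}{\alpha_0-m-1}$. For every $T\ge1$, Algorithm~\ref{alg:ts} satisfies
\[
\Reg(T,\theta_\star)\le m\,(h+p)\,y_\star\,\big(\alpha_0+1+\kappa^{m-1}(b+m)\big)\,\ln\big(eT(1+1/b)\big).
\]
\end{theorem}

For $k\ge1$ the bound is simply $(h+p)\,y_\star\,(\alpha_0+b+2)\ln(eT(1+1/b))$.

Let $\tau_1<\tau_2<\cdots$ be the uncensored periods, that is, those with $\delta_t=1$. We find the \textbf{law of the posterior} at $\tau_n$ (Section~\ref{sec:law}), bound \textbf{two moments of the sample} at $\tau_n$ (Section~\ref{sec:moments}), and \textbf{decompose the regret} into these moments (Section~\ref{sec:charge}).

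\subsection{Key Step 1: The Posterior at Uncensored Periods}\label{sec:law}

By definition $\alpha_{\tau_n}=\alpha_0+n$. The rate is almost as simple.

\begin{lemma}\label{lem:law}
Each $\tau_n$ is almost surely finite, and $\theta_\star\beta_{\tau_n}=b+S_n$ with $S_n\sim\Gam(n,1)$.
\end{lemma}

The proof is in Appendix~\ref{app:law}. The reason is that $\theta_\star D_t^k$ is a unit exponential variable, hence memoryless. A stock-out only pauses an exponential clock, which resumes in the next period. The orders decide how many periods pass before the clock rings, but they have no effect on the law of its total running time.

\subsection{Key Step 2: Two Moments of the Sampled Parameter}\label{sec:moments}

Uncensored periods favor large orders, so $\theta_{\tau_n}$ is not a fresh draw from the posterior. The next lemma shows that it obeys nearly the same moment bounds as one.

\begin{lemma}\label{lem:moments}
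If $\alpha_0\ge m+2$, then for every $n\ge1$,
\[
\E[w_{\tau_n}]\le\E\Big[\frac{\alpha_0+n-1+c}{b+S_n}\Big],
\qquad
\E[w_{\tau_n}^{-m}]\le\E\Big[\Big(\frac{b+S_n}{\alpha_0+n-m-2}\Big)^m\Big].
\]
\end{lemma}

The proof is in Appendix~\ref{app:moments}. The first inequality controls under-ordering and the second controls over-ordering.

\subsection{Key Step 3: Regret Decomposition over Uncensored Periods}\label{sec:charge}

Define $\psi(w)=m(w-1)+(w^{-m}-1)$ for $w>0$. It is nonnegative, because the convex function $w^{-m}$ lies above its tangent at $1$.

\begin{lemma}\label{lem:charge}
For every $w>0$, the order $y=y_\star w^{-1/k}$ satisfies
\[
g(y)-g(y_\star)\le\frac{p\,y_\star}{c}\,q(w)\,\psi(w).
\]
\end{lemma}

The proof is in Appendix~\ref{app:charge}. Since $y_t=y_\star w_t^{-1/k}$, the lemma and \eqref{eq:q} give
\begin{equation}\label{eq:decomp}
\Reg(T,\theta_\star)\le\frac{p\,y_\star}{c}\,\E\Big[\sum_{t=1}^T\delta_t\,\psi(w_t)\Big]
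\le\frac{p\,y_\star}{c}\sum_{n=1}^T\E[\psi(w_{\tau_n})].
\end{equation}
The second inequality holds because $\psi\ge0$ and every uncensored period up to $T$ is one of $\tau_1,\dots,\tau_T$. Thus we use only that there are \emph{at most} $T$ uncensored periods in the horizon.

\subsection{Putting All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Lambda=\ln(eT(1+1/b))$, so that $\ln(1+1/b)+\sum_{n=1}^T1/n\le\Lambda$. We sum the two parts of $\psi$ using Lemmas~\ref{lem:law} and~\ref{lem:moments}.

\emph{Under-ordering.} For $n\ge2$, \eqref{eq:gamma} gives $\E[1/(b+S_n)]\le\E[1/S_n]=1/(n-1)$. For $n=1$, the variable $1-e^{-S_1}$ is uniform on $(0,1)$ and at most $S_1$, so $\E[1/(b+S_1)]\le\ln(1+1/b)$. Hence
\begin{equation}\label{eq:under}
\sum_{n=1}^T\big(\E[w_{\tau_n}]-1\big)\le(\alpha_0+c)\ln(1+1/b)+\sum_{n=2}^T\frac{\alpha_0+c}{n-1}\le(\alpha_0+c)\Lambda .
\end{equation}

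\emph{Over-ordering.} By \eqref{eq:gamma}, $\E[S_n^m]\le(n+m)^m$, so Minkowski's inequality gives $\E[(b+S_n)^m]\le(b+n+m)^m$. Let $x_n=(b+m)/(\alpha_0+n-m-2)$. Then $x_n\le(b+m)/n$ and $1+x_n\le\kappa$. Hence
\begin{equation}\label{eq:over}
\sum_{n=1}^T\big(\E[w_{\tau_n}^{-m}]-1\big)\le\sum_{n=1}^T\big((1+x_n)^m-1\big)\le\sum_{n=1}^T m\kappa^{m-1}x_n\le m\kappa^{m-1}(b+m)\Lambda .
\end{equation}

Substituting \eqref{eq:under} and \eqref{eq:over} into \eqref{eq:decomp},
\[
\Reg(T,\theta_\star)\le m\,y_\star\Big(p+\frac pc\big(\alpha_0+\kappa^{m-1}(b+m)\big)\Big)\Lambda .
\]
Finally, $p=(h+p)(1-e^{-c})$, so both $p$ and $p/c$ are at most $h+p$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\alpha_0$ be the least value allowed by \eqref{eq:prior}. There is a constant $C=C(k,\beta_0,\delta)$ such that, for all $h,p,\theta_\star>0$ and all horizons $T\ge(e/2)^{m-3}$,
\[
\Reg(T,\theta_\star)\le C\,\max\{h,p\}\,\Big(-\ln\frac h{p+h}\Big)^{1/k}\,
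\frac{(1+\theta_\star)^m\ln(e+1/\theta_\star)}{\theta_\star^{1/k}}\,\ln^2(eT).
\]
In particular, \eqref{eq:target} holds for every $k>0$ and every given $\theta_\star>0$.
\end{corollary}

\begin{proof}
Since $1/\delta>6>(e/2)^5$, we have $\alpha_0\ge(m-3)+5=m+2$. Apply Theorem~\ref{thm:main} with $\alpha_0=O(\ln(eT))$, $\kappa\le1+b+m$, $h+p\le2\max\{h,p\}$ and $y_\star=(c/\theta_\star)^{1/k}$. As $\ln^2(eT)=o(\sqrt T)$, the bound \eqref{eq:target} follows. For large $T$ it holds with constant $1$ and no logarithmic factor.
\end{proof}

The statement \eqref{eq:target} leaves three matters implicit. We record what our bounds give for each, and show in Appendix~\ref{app:scope} that each needs a restriction.
\begin{enumerate}
\item \emph{The horizon.} For $k\ge1/3$ the corollary covers every $T\ge1$. For smaller $k$ it omits finitely many horizons. At these the regret is either infinite or can be absorbed into the constant of \eqref{eq:target}.
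\item \emph{The factor $\theta_\star^{-2}$.} For $k>1/2$ the corollary gives \eqref{eq:target} with a single constant for all $h$, $p$ and all $\theta_\star$ in any bounded interval $(0,\theta_{\max}]$. For $k=1/2$ the same holds up to the factor $\ln(e+1/\theta_\star)$.
\item \emph{Larger priors.} Theorem~\ref{thm:main} gives \eqref{eq:target} for every $\alpha_0=\tilde O(\sqrt T)$ satisfying \eqref{eq:prior}. Here $\beta_0$ may be fixed or may grow with $\beta_0=O(\alpha_0)$, since then $\kappa=O(1)$.
\end{enumerate}

\section{Conclusions}

When time is counted in uncensored periods, the regret of TS for the Weibull newsvendor reduces to two Gamma moments and a harmonic sum. This proves the frequentist theorem of \citet{chen2025} and improves its rate from $\tilde O(\sqrt T)$ to $O(\ln^2T)$. It also shows that the prior need not depend on the horizon: any fixed $\alpha_0\ge\lceil1/k\rceil+2$ gives $O(\ln T)$ regret. The argument relies on memorylessness and conjugacy, and we do not address their separate Bayesian bound for general parametric families.

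\appendix
\section{Appendix}

\subsection{Proof for Lemma~\ref{lem:law}}\label{app:law}

\begin{proof}
On the event $\{t\le\tau_n\}\in H_{t-1}$ we have $\alpha_{t-1}\le\alpha_0+n$ and $\beta_{t-1}\ge\beta_0$. There, the conditional law of $\theta_t$ is stochastically smaller than $\Gam(\alpha_0+n,\beta_0)$. As $q$ is positive and decreasing, $\PP(\delta_t=1\mid H_{t-1})\ge\varepsilon$ on this event, for some $\varepsilon>0$ that does not depend on $t$. So $n\ge\E[\sum_{t\le\tau_n}\delta_t]\ge\varepsilon\,\E[\tau_n]$, and $\tau_n$ is almost surely finite.

Fix $\lambda\ge0$. For a unit exponential variable $X$ and any $u>0$,
\[
\E\big[(1+\lambda)^{\mathbf 1[X<u]}e^{-\lambda\min\{X,u\}}\big]
=\int_0^u(1+\lambda)e^{-(1+\lambda)x}\,dx+e^{-(1+\lambda)u}=1 .
\]
Apply this with $X=\theta_\star D_t^k$ and $u=\theta_\star y_t^k$, conditionally on $H_{t-1}$ and $\theta_t$. It shows that
\[
(1+\lambda)^{\alpha_t-\alpha_0}\,e^{-\lambda\theta_\star(\beta_t-\beta_0)}
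\]
is a martingale of mean $1$. Up to time $\tau_n$ it is bounded by $(1+\lambda)^n$. With $S_n=\theta_\star(\beta_{\tau_n}-\beta_0)$, optional stopping gives $\E[e^{-\lambda S_n}]=(1+\lambda)^{-n}$, which is the Laplace transform of $\Gam(n,1)$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:moments}}\label{app:moments}

\begin{proof}
Let $\alpha=\alpha_0+n-1$. Then $\{\tau_n=t\}=\{\alpha_{t-1}=\alpha\}\cap\{\delta_t=1\}$. Condition on a history $H_{t-1}$ with $\alpha_{t-1}=\alpha$, and write $\beta=\beta_{t-1}$.

Given $D_t$, the event $\delta_t=1$ says that $\theta_t<c/D_t^k$. Conditioning a variable to lie below a threshold cannot raise its mean, so
\[
\E[\theta_t\mid H_{t-1},D_t,\delta_t=1]\le\min\Big\{\frac\alpha\beta,\frac c{D_t^k}\Big\}\le\frac{\alpha+c}{\beta+D_t^k}=\frac{\alpha+c}{\beta_t}.
\]

Given only $H_{t-1}$ and $\delta_t=1$, by \eqref{eq:q} the density of $\theta_t$ is proportional to
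\[
\theta^{\alpha-2}e^{-\beta\theta}\,v(\theta),\qquad\text{where } v(\theta)=\theta\,(1-e^{-c\theta_\star/\theta}).
\]
The weight $v$ is bounded and increasing, because $(1-e^{-u})/u$ is bounded and decreasing on $(0,\infty)$. Applying \eqref{eq:cheb} and \eqref{eq:gamma} to $G\sim\Gam(\alpha-1,\beta)$,
\[
\E[\theta_t^{-m}\mid H_{t-1},\delta_t=1]\le\E[G^{-m}]=\prod_{j=1}^m\frac{\beta}{\alpha-1-j}\le\Big(\frac{\beta_t}{\alpha-m-1}\Big)^m .
\]

Integrate both estimates over $\{\tau_n=t\}$ and sum over $t$. The lemma follows from $w_{\tau_n}=\theta_{\tau_n}/\theta_\star$ and $\theta_\star\beta_{\tau_n}=b+S_n$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:charge}}\label{app:charge}

\begin{proof}
Since $F(y)=q(w)$ and $q(1)=p/(h+p)$,
\[
g'(y)=p\,q(w)\Big(\frac1{q(1)}-\frac1{q(w)}\Big).
\]
With $s=c/(2w)$, the derivative of $1/q$ at $w$ is $c^{-1}(s/\sinh s)^2$, which lies in $[0,1/c]$. So $|g'(y)|\le(p/c)\,q(w)\,|1-w|$. Also $|y-y_\star|\le y_\star|w^{-m}-1|$, because $m\ge1/k$. By convexity of $g$,
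\[
g(y)-g(y_\star)\le g'(y)(y-y_\star)\le\frac{p\,y_\star}{c}\,q(w)\,(1-w)(w^{-m}-1).
\]
Finally, the tangent bound $w^{1-m}\ge1-(m-1)(w-1)$ gives
\[
(1-w)(w^{-m}-1)=(w-w^{1-m})+(w^{-m}-1)\le\psi(w).\qedhere
\]
\end{proof}

\subsection{Scope of the Regret Bound}\label{app:scope}

This subsection is not used in the proofs above. It explains the three restrictions listed after Corollary~\ref{cor:main}. For $\alpha_0>1/k$, formula \eqref{eq:gamma} together with $\alpha_{t-1}\ge\alpha_0$ and $Y_i\le D_i$ gives
\begin{equation}\label{eq:mean}
\E[y_t]\le c^{1/k}\,\frac{\Gamma(\alpha_0-1/k)}{\Gamma(\alpha_0)}\,\E\Big[\Big(\beta_0+\sum_{i<t}D_i^k\Big)^{1/k}\Big]<\infty .
\end{equation}
Recall also that $g$ is Lipschitz and that every period has nonnegative regret.
\begin{enumerate}
\item If $\alpha_0>1/k$, the regret is finite by \eqref{eq:mean}. If $\alpha_0\le1/k$, which \eqref{eq:prior} permits for small $k$ and $T$, then $\E[y_1]=\infty$. The regret is then infinite, since $g(y)\ge h(y-\E[D_1])$.
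\item Fix $T$ and a prior with $\alpha_0>1/k$. The law of $y_1$ does not depend on $\theta_\star$, while demand scales as $\theta_\star^{-1/k}$. So the regret of the first period tends to $h\,\E[y_1]>0$ as $\theta_\star\to\infty$, and is asymptotic to a positive multiple of $\theta_\star^{-1/k}$ as $\theta_\star\to0$. The constant in \eqref{eq:target} therefore cannot be uniform as $\theta_\star\to\infty$, nor as $\theta_\star\to0$ when $k<1/2$.
\item Fix $T$ and $\beta_0$, and let $\alpha_0\to\infty$. Then $\E[y_t]\to0$ by \eqref{eq:mean}, and the regret tends to $T(g(0)-g(y_\star))$. So \eqref{eq:target} requires an upper bound on $\alpha_0$ as well as \eqref{eq:prior}.
\end{enumerate}

\end{document}
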